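# The Cost of Trace Elimination for Almost-Sure Büchi Objectives in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what feedback contributes to string diagrams of MDPs under almost-sure Büchi objectives. In particular, we ask how large a component becomes when it is replaced by one that is loop-free, apart from absorbing sinks, and gives the same verdict in every context. We first show that a component of size $s$ whose loops are nested $d$ deep has such a replacement of size $O((d+1)2^d s)$. For $d\ge2$ and $s$ at least a constant times $d^6$, this is optimal up to a factor polynomial in $d$, already for diagrams with $d$ traces and no Büchi states. As a function of $s$ alone, the worst case is $2^{\Theta(s)}$. The blow-up disappears if repeated subdiagrams are counted once: every component is equivalent to a trace-free diagram with loop-free leaves and shared size $O(s^3)$.

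## 1 Introduction

String diagrams build Markov decision processes (MDPs) from open components by sequential composition, sum and trace [1,2]. The trace feeds an exit back to an entrance, and it is the only operation that creates cycles. For almost-sure Büchi objectives, van der Vegt, Watanabe, Hasuo and Junges [1] summarize a component by its *solution*. The solution lists the *effects* of the strategies that do not lose locally: which exits such a strategy reaches, and whether it reaches a Büchi state. Components with equal solutions are interchangeable.

A solution contains no trace of the loops that produced it. Every solution is realized by a loop-free component that offers one action per effect, but this component can be exponential in the number of exits. A loop-free component with intermediate states can be far smaller than the list of its effects. The question of this paper is whether a small one always exists.

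There are reasons to expect that it does. Markov chains can be made acyclic at polynomial cost [4]. Cycles in a monotone Boolean circuit can be unrolled. The largest effect within a given set of exits is computable in polynomial time [1]. However, a replacement has to be an MDP itself, and a context can observe every exit that it reaches with positive probability. An unrolled loop reaches sets of exits that the original loop cannot reach.

We show that this obstacle is unavoidable, and we determine its cost. Our elimination algorithm considers each set of enclosing feedback states that a strategy might visit, which costs a factor of two per level of nesting. Our lower bounds use components whose effects include the words of an error-correcting code. The loops check that a word is globally consistent, whereas a loop-free component needs separate edges for exponentially many words.

In summary, we prove the following for components of size $s$, with equivalence taken over all contexts.

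- Loops nested $d$ deep can be eliminated with size $O((d+1)2^ds)$, however many loops and exits there are (Thm. 1).
- For diagrams with loop-free leaves, lowering the nesting depth of traces from $d$ to $d'$ costs a factor $2^{d-d'}$ in the worst case, up to factors polynomial in $d$. The lower bound assumes $d\ge2$ and $s\ge c\,d^6$ for a constant $c$ (Cor. 1 and Thm. 3).
- The worst-case size of a smallest loop-free equivalent is $2^{\Theta(s)}$ (Thm. 4).
- Traces can be traded for sharing of subdiagrams at cubic cost (Thm. 2).

## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$ and $\mathrm{Post}(v)$ for the successors of a vertex $v$. As in [1], only the graph of an MDP matters. Proofs omitted from the main text are in the appendix.

**Definition 1 (roMDP).** A *rightward open MDP* $\mathcal A$ is a finite directed graph whose vertex set $V$ is divided into *player* and *probabilistic* vertices, which alternate along edges. It has disjoint ordered sets of player vertices, the *entrances* and the *exits* $O$, and a set $B$ of probabilistic *Büchi vertices*. Entrances have no predecessors and exits have no successors. Every probabilistic vertex has a successor. The *size* of $\mathcal A$ is its number of vertices plus its number of edges.

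A *dead end* is a player vertex without successors that is not an exit. In constructions we also allow edges between two vertices of the same kind. Such an edge is understood to be subdivided, which changes the size by at most a constant factor.

A *strategy* selects a set of successors at each player vertex and randomizes over it. An entrance $i$ is *winning* if, under some strategy, every vertex reachable from $i$ can reach $B$. This characterizes the almost-sure Büchi objective [1]. A strategy is *no-lose* from $i$ if, under it, every vertex reachable from $i$ can reach $O\cup B$.

**Definition 2 (solution).** Let $\Lambda:=O\cup\{\mathsf b\}$, where $\mathsf b$ is a fresh letter. The *effect* of a no-lose strategy from $i$ is the set of exits reachable under it, together with $\mathsf b$ if a Büchi vertex is reachable. The *solution* $\mathrm S_{\mathcal A}(i)$ is the set of these effects.

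This is the solution of [1], with the Büchi flag written as a letter. Effects are nonempty.

### 2.1 Loops in Compositional MDPs

A *string diagram* $\mathbb D$ is a term built from roMDPs, its *leaves*, by three operations.

- The sequential composition $\mathcal A;\mathcal A'$ identifies the exits of $\mathcal A$ with the entrances of $\mathcal A'$.
- The sum $\mathcal A\oplus\mathcal A'$ is the disjoint union.
- The trace $\mathrm{tr}(\mathcal A)$ joins the last exit $o_*$ to the last entrance $i_*$ through a new probabilistic vertex. Both cease to be open ends.

The resulting roMDP is $[\![\mathbb D]\!]$, and the *size* of $\mathbb D$ is the size of $[\![\mathbb D]\!]$. We use the following result.

**Proposition 1 ([1, Thm. 1, Lem. 3]).** *An entrance $i$ is winning iff $\{\mathsf b\}\in\mathrm S_{\mathcal A}(i)$. In a sum, every entrance keeps its effects. Moreover:*

- *$\mathrm S_{\mathcal A;\mathcal A'}(i)$ consists of the sets $(T\cap\{\mathsf b\})\cup\bigcup_{o\in T\setminus\{\mathsf b\}}U_o$ with $T\in\mathrm S_{\mathcal A}(i)$ and $U_o\in\mathrm S_{\mathcal A'}(o)$.*
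- *$\mathrm S_{\mathrm{tr}(\mathcal A)}(i)$ consists of the sets $T\in\mathrm S_{\mathcal A}(i)$ with $o_*\notin T$, and the sets $(T\cup U)\setminus\{o_*\}$ with $o_*\in T\in\mathrm S_{\mathcal A}(i)$ and $\{o_*\}\ne U\in\mathrm S_{\mathcal A}(i_*)$.*

Winning requires some cycle, so we do not count absorbing cycles as loops. A *sink* is a pair of vertices each of which is the only successor of the other. It is *winning* if it contains a Büchi vertex.

**Definition 3 (loop depth).** For $W\subseteq V$, let $\mathrm{ld}(W)$ be the maximum of $\mathrm{ld}(C)$ over the strongly connected components (SCCs) $C$ of the subgraph induced by $W$. Here $\mathrm{ld}(C):=0$ if $C$ is a single vertex or a sink, and otherwise
$$\mathrm{ld}(C):=1+\min_{x\in C}\mathrm{ld}(C\setminus\{x\}).$$
The *loop depth* of $\mathcal A$ is $\mathrm{ld}(V)$. If it is $0$, then $\mathcal A$ is *loop-free*.

This is Eggan's cycle rank [8], with sinks ignored. The *trace depth* of a diagram is the largest number of traces on a branch of its syntax tree.

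**Lemma 1 (depth).** *If $\mathbb D$ has loop-free leaves and trace depth $d$, then $[\![\mathbb D]\!]$ has loop depth at most $d$.*

**Definition 4 (equivalence).** A *context* is a string diagram with one hole. Two roMDPs with the same numbers of entrances and of exits are *equivalent* if every context has the same winning entrances with either of them in the hole.

By Prop. 1, equal solutions imply equivalence. Our upper bounds preserve the solution. Our lower bounds assume only equivalence, and use the following partial converse.

**Lemma 2 (testing).** *If $\mathcal A$ has one entrance and no Büchi vertices, then every roMDP equivalent to $\mathcal A$ has the same solution as $\mathcal A$.*

> **Main Problem Statement:** Given an roMDP of size $s$ and loop depth $d$, how large must an equivalent loop-free roMDP be?

*Example 1.* Let the entrance lead to a player vertex $x$ with two actions. The first leads randomly to $o_1$ or $x$, and the second to $o_2$ or $y$. The only action of $y$ leads randomly to $o_3$ or $y$. The effects are $\{o_1\}$, $\{o_2,o_3\}$ and their union.

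Now unroll the loops for $N\ge2$ steps. If the edges to $x$ and $y$ in the last step are deleted, playing the second action only in that step gives the spurious effect $\{o_1,o_2\}$. If these edges lead to a dead end instead, no effect remains. ∎

## 3 Trace Elimination

We first state the upper bound. We then develop local rules for computing effects, and arrange them into a circuit that is itself a loop-free roMDP.

**Theorem 1 (elimination).** *Every roMDP of size $s$ and loop depth $d$ has the same solution as a loop-free roMDP of size $O((d+1)2^ds)$.*

### 3.1 Families of Effects

A *family* is a possibly empty set of sets of letters that is closed under binary union. For families $F$ and $G$ we define
$$F\cdot G:=\{T\cup U\mid T\in F,\ U\in G\},\qquad F+G:=F\cup G\cup(F\cdot G).$$
The units are $\mathbf 0:=\emptyset$ and $\mathbf 1:=\{\emptyset\}$. For a letter $\lambda$, let $\underline\lambda:=\{\{\lambda\}\}$. Intuitively, a product is a probabilistic branching and a sum is a choice of the player, who may randomize.

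To open up loops, we treat a set $X\subseteq V\setminus O$ as additional exits. Let $\mathcal A_X$ be the graph of $\mathcal A$ without the edges that leave vertices of $X$.

**Definition 5 (support).** An *$X$-support from $v$* is a set $R\ni v$ of vertices with the following properties, where paths are taken in $\mathcal A_X$ and stay inside $R$:

1. $R$ contains all successors of its probabilistic vertices outside $X$.
2. Every vertex of $R$ is reachable from $v$.
3. Every vertex of $R$ can reach $O\cup B\cup X$.

Its *label* is $R\cap(O\cup X)$, together with $\mathsf b$ if $R\setminus X$ meets $B$. We write $\mathrm{Eff}(v,X)$ for the set of these labels.

If $R$ is a support from $v$ and $R'$ is a support from a vertex of $R$, then $R\cup R'$ is a support from $v$, labelled by the union of the two labels. Hence $\mathrm{Eff}(v,X)$ is a family. Its members are nonempty.

For $X=\emptyset$ we simply speak of *supports*. These are exactly the reachable sets of no-lose strategies: given $R$, select at each player vertex of $R$ all its successors in $R$. Thus $\mathrm{Eff}(i,\emptyset)=\mathrm S_{\mathcal A}(i)$.

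For $v\notin O$, define
$$\mathrm{Step}(v,X):=\begin{cases}\sum_{w\in\mathrm{Post}(v)}\mathrm{Eff}(w,X)&\text{if }v\text{ is a player vertex},\\ \prod_{w\in\mathrm{Post}(v)}\mathrm{Eff}(w,X)&\text{if }v\text{ is probabilistic and }v\notin B,\\ \underline{\mathsf b}\cdot\prod_{w\in\mathrm{Post}(v)}\mathrm{Eff}(w,X)&\text{if }v\in B.\end{cases}$$

**Lemma 3 (step).** *$\mathrm{Eff}(v,X)$ equals $\underline v$ if $v\in O\cup X$, and $\mathrm{Step}(v,X)$ otherwise.*

The next lemma is the trace rule of [1], stated for an arbitrary vertex.

**Lemma 4 (cut).** *Let $x\notin O\cup X$ and $X':=X\cup\{x\}$. Put $F:=\mathrm{Eff}(v,X')$ and $G:=\mathrm{Step}(x,X')$. Then*
$$\mathrm{Eff}(v,X)=\{T\in F\mid x\notin T\}\ \cup\ \{(T\cup U)\setminus\{x\}\mid x\in T\in F,\ \{x\}\ne U\in G\}.$$

### 3.2 Profiles

The cut rule selects members according to whether they contain $x$, which sums and products cannot do. We therefore compute several selections in advance. For $Y\subseteq X$ and a set $M$ of letters, let
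$$\pi_YF:=\{T\cap\Lambda\mid T\in F,\ T\subseteq\Lambda\cup Y\},\qquad \partial_MF:=\{T\in F\mid T\cap M\ne\emptyset\}.$$
Both are families. We write $\partial_z$ for $\partial_{\{z\}}$.

**Definition 6 (profile).** The *$X$-profile* of $F$ consists of the families $\pi_YF$, $\pi_Y\partial_\Lambda F$ and $\pi_Y\partial_zF$, for all $Y\subseteq X$ and $z\in X$.

A profile has $(|X|+2)2^{|X|}$ entries, each a family over $\Lambda$. Intuitively, $Y$ is the set of feedback vertices that a strategy may visit, and $z$ is one that it must visit. Closure under union makes one obligation at a time sufficient. This is why the base in Thm. 1 is two.

**Lemma 5 (profile rules).** *For all families $F,G$ and $\circ\in\{+,\cdot\}$,*
$$\pi_Y(F\circ G)=\pi_YF\circ\pi_YG,\tag{1}$$
$$\pi_Y\partial_M(F\circ G)=\pi_Y(F\circ G)\cdot(\pi_Y\partial_MF+\pi_Y\partial_MG).\tag{2}$$
*In the situation of Lem. 4, let $Y\subseteq X$, $Y':=Y\cup\{x\}$, $M\subseteq\Lambda\cup X$, and*
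$$Q:=\pi_{Y'}\partial_xF\cdot\Big(\pi_{Y'}\partial_\Lambda G+\sum_{z\in X}\pi_{Y'}\partial_zG\Big).$$
*Then*
$$\pi_Y\mathrm{Eff}(v,X)=\pi_YF+Q,\tag{3}$$
$$\pi_Y\partial_M\mathrm{Eff}(v,X)=\pi_Y\partial_MF+Q\cdot(\pi_{Y'}\partial_MF+\pi_{Y'}\partial_MG).\tag{4}$$

A *circuit* is acyclic and has inputs, outputs, constants $\mathbf 0,\mathbf 1,\underline{\mathsf b}$, and binary gates $+$ and $\cdot$. Its size counts all of these. Unless stated otherwise, an input $o$ has the value $\underline o$.

**Lemma 6 (circuits are roMDPs).**
*(a) A circuit without $\mathbf 1$ yields a loop-free roMDP of linear size, with one exit per input and one entrance per output, whose solution lists the output values.*
*(b) If no output value of a circuit contains $\emptyset$, then a circuit of linear size without $\mathbf 1$ has the same output values.*

### 3.3 Elimination Algorithm

*Proof of Thm. 1.* We build a circuit by a recursive procedure $\mathrm{Elim}(W,X)$. Let $\mathrm{Out}(W)$ be the set of vertices outside $W$ that have a predecessor in $W$. The procedure requires the following:

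- $W\cap X=\emptyset$ and $|X|+\mathrm{ld}(W)\le d$.
- No vertex of $\mathrm{Out}(W)$ can reach $W$ in $\mathcal A_X$.
- The $X$-profile of $\mathrm{Eff}(w,X)$ has been computed for every $w\in\mathrm{Out}(W)$.

It computes the $X$-profile of $\mathrm{Eff}(v,X)$ for every $v\in W$. The initial call is $\mathrm{Elim}(V,\emptyset)$.

The procedure treats the SCCs $C$ of $W$ in reverse topological order. When $C$ is treated, the three requirements hold for $(C,X)$. Indeed, a path from $\mathrm{Out}(C)$ back to $C$ cannot stay in $W$, because $C$ is an SCC, and it cannot return to $W$ after leaving it. There are three cases.

*$C$ is a single vertex.* Apply Lem. 3 with (1) and (2). The profile of a family $\underline\lambda$ consists of inputs and constants.

*$C$ is a sink.* Both vertices have the family $\underline{\mathsf b}$ if the sink is winning, and $\mathbf 0$ otherwise.

*Otherwise,* choose $x\in C$ with $\mathrm{ld}(C\setminus\{x\})=\mathrm{ld}(C)-1$, and put $X':=X\cup\{x\}$. The $X'$-profile of $\mathrm{Eff}(x,X')=\underline x$ consists of constants. A vertex $w\in\mathrm{Out}(C)$ cannot reach $x$ in $\mathcal A_X$, so $\mathrm{Eff}(w,X')=\mathrm{Eff}(w,X)$. Its $X'$-profile therefore consists of entries of its $X$-profile and of $\mathbf 0$. Since $\mathrm{Out}(C\setminus\{x\})\subseteq\{x\}\cup\mathrm{Out}(C)$, we may call $\mathrm{Elim}(C\setminus\{x\},X')$. Afterwards, compute the $X'$-profile of $\mathrm{Step}(x,X')$ by (1) and (2). Finally, compute the $X$-profile of $\mathrm{Eff}(v,X)$ for each $v\in C$ by (3) and (4).

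We now count gates. Each vertex is expanded by $\mathrm{Step}$ at most once, at a cost of $O((d+1)2^d)$ gates for the vertex and for each outgoing edge. For each $j<d$, rules (3) and (4) are applied to a vertex at most once with $|X|=j$, at a cost of $O((j+1)2^j)$ gates. The total is $O((d+1)2^ds)$.

The outputs are $\pi_\emptyset\mathrm{Eff}(i,\emptyset)=\mathrm S_{\mathcal A}(i)$ for the entrances $i$. They do not contain $\emptyset$, so Lem. 6 completes the proof. ∎

Applying the theorem to the innermost subdiagrams removes only some of the levels.

**Corollary 1 (partial elimination).** *Let $\mathbb D$ have loop-free leaves, size $s$ and trace depth $d$, and let $0\le d'\le d$. Then some diagram with loop-free leaves, trace depth at most $d'$ and size $O((d-d'+1)2^{d-d'}s)$ has the same solution.*

### 3.4 Elimination with Sharing

The bottom-up algorithm of [1] analyzes a repeated subdiagram only once. Accordingly, let the *shared size* of a diagram be its number of distinct subterms plus the total size of its distinct leaves. In this measure, traces can be eliminated at polynomial cost.

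**Theorem 2 (sharing).** *Every roMDP of size $s$ has the same solution as a trace-free diagram with loop-free leaves and shared size $O(s^3)$.*

The idea is that rules (1)–(4) have the same form for every $Y$, so one subdiagram can serve all $Y$. The remaining difficulty is the constant $\mathbf 1$, which is not the solution of any roMDP. We replace it by a letter that the effect is already known to contain.

*Proof.* Let $x_1,\dots,x_m$ be all vertices that are not exits, and let $X_j:=\{x_1,\dots,x_j\}$. For $Y\subseteq X_j$, the table $\mathrm{Tab}_j(Y)$ lists $\pi_Y\mathrm{Eff}(v,X_j)$ and $\pi_Y\partial_M\mathrm{Eff}(v,X_j)$ for all $v\in V$. Here $M$ ranges over $\Lambda$ and over the singleton subsets of $\Lambda\cup X_m$. A table has $O(s^2)$ entries.

By Lem. 5, a circuit $\Gamma_j$ of size $O(s^2)$ computes $\mathrm{Tab}_{j-1}(Y)$ from $\mathrm{Tab}_j(Y)$ and $\mathrm{Tab}_j(Y\cup\{x_j\})$. The entries with $M=\{x_l\}$ and $l\ge j$ are simply $\mathbf 0$. This circuit does not depend on $Y$ and does not use $\mathbf 1$. By Lem. 6(a) we may regard it as a leaf. Under this reading, the operation $;$ composes circuits and $\oplus$ juxtaposes them.

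We define diagrams $\mathbb D_j$ with one entrance per table entry and with exits $O\cup X_j\cup\{u\}$, where $u$ is new. They satisfy the following invariant for every $Y\subseteq X_j$. If $u$ and the elements of $Y$ are given the value $\mathbf 1$, and those of $X_j\setminus Y$ the value $\mathbf 0$, then the circuit $\mathbb D_j$ computes $\mathrm{Tab}_j(Y)$.

Since $\mathrm{Eff}(v,X_m)=\underline v$, the diagram $\mathbb D_m$ is a single leaf. It wires each entry for $v$ to the exit $v$, except that the entries with $v\notin M$ are dead ends. For $j=m,\dots,1$, put
$$\mathbb D_{j-1}:=\Gamma_j\,;(\mathbb D_j\oplus\mathbb D_j)\,;\mathcal W_j.$$
The leaf $\mathcal W_j$ sends $x_j$ of the first copy to a dead end, $x_j$ of the second copy to $u$, and every other exit to its namesake. This preserves the invariant.

For an entrance $i$ of $\mathcal A$ and $\lambda\in\Lambda$, let $F_{i,\lambda}$ be the solution of $\mathbb D_0$ at the entry for $\partial_\lambda\mathrm{Eff}(i,\emptyset)$. It is a family over $\Lambda\cup\{u\}$. Deleting $u$ from all members commutes with $+$ and $\cdot$, and turns $\underline u$ into $\mathbf 1$. By the invariant, it turns $F_{i,\lambda}$ into $\partial_\lambda\mathrm S_{\mathcal A}(i)$. In particular, every member of $F_{i,\lambda}$ contains $\lambda$. Renaming $u$ to $\lambda$ therefore also gives $\partial_\lambda\mathrm S_{\mathcal A}(i)$.

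The final diagram is $\Gamma_0\,;\big(\bigoplus_{\lambda\in\Lambda}\mathbb D_0\big)\,;\mathcal W_0$. In $\Gamma_0$, the player at entrance $i$ chooses $\lambda$ and moves to the entry for $F_{i,\lambda}$ in copy $\lambda$. The leaf $\mathcal W_0$ sends $u$ of copy $\lambda$ to the exit $\lambda$, or to a winning sink if $\lambda=\mathsf b$. It sends all other exits to their namesakes.

The solution at $i$ is $\sum_\lambda\partial_\lambda\mathrm S_{\mathcal A}(i)$. This equals $\mathrm S_{\mathcal A}(i)$, because effects are nonempty and closed under union. There are $O(s)$ distinct subterms. The leaf $\Gamma_0$ has size $O(s^3)$, and each other leaf has size $O(s^2)$. ∎

## 4 Lower Bounds

We now show that, without sharing, the cost in Sect. 3 is necessary. We first isolate a property of solutions that forces loop-free roMDPs to be large. We then give two constructions with this property: one is tight in the depth and the other in the size.

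### 4.1 Isolated Effects

**Definition 7 (isolation).** A member $T$ of a family $F$ is *$r$-isolated* if $|T|\ge r$ and $T$ is the only $U\in F$ with $|U\setminus T|<2r$.

In a loop-free roMDP, a large effect is assembled from smaller pieces, and some piece has between $r$ and $2r$ exits. Any other strategy that passes the same point can add this piece to its own effect. An isolated effect must then contain the piece already.

**Lemma 7 (isolation bound).** *Let $\mathcal A$ be loop-free, let $i$ be an entrance none of whose effects contains $\mathsf b$, and let $r\ge2$. Let $\mathcal T$ be a set of $r$-isolated members of $\mathrm S_{\mathcal A}(i)$ such that any $r$ exits lie together in at most $\kappa$ members of $\mathcal T$. Then $\mathcal A$ has at least $|\mathcal T|/\kappa$ edges.*

*Proof.* Fix an order on the successors of every vertex. We assign an edge to each $T\in\mathcal T$.

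Let $R$ be a support from $i$ with label $T$. It contains no Büchi vertex, so by condition 3 of Def. 5 it contains no vertex of a sink. Hence $R$ induces an acyclic graph in which only exits lack successors. At each player vertex of $R\setminus O$, keep just one outgoing edge inside $R$. For $v\in R$, the set $R_v$ of vertices now reachable from $v$ is a support from $v$. Let $T_v\subseteq T$ be its label.

Isolation gives $T_i=T$, so $|T_i|\ge r$. By acyclicity, some $v\in R$ has $|T_v|\ge r$ while $|T_w|<r$ for all its remaining successors $w$. This vertex is not an exit, since $r\ge2$. It is not another player vertex either, since then $T_v=T_w$. So $v$ is probabilistic.

Let $w_1,w_2,\dots$ be the successors of $v$, and take the least $j$ for which
$$P_T:=T_{w_1}\cup\dots\cup T_{w_j}$$
has at least $r$ elements. Then $r\le|P_T|\le2r-2$. We assign the edge $(v,w_j)$ to $T$.

Suppose that $T'$, with support $R'$, is assigned the same edge. The support $R$ contains $w_1,\dots,w_j$. Hence $R\cup R'_{w_1}\cup\dots\cup R'_{w_j}$ is a support from $i$, and its label is $T\cup P_{T'}$. As $|P_{T'}|<2r$, isolation of $T$ gives $P_{T'}\subseteq T$.

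Thus all members assigned to this edge contain $P_{T'}$. There are at most $\kappa$ of them. ∎

### 4.2 Lower Bound in the Depth

**Theorem 3 (depth).** *There is a constant $c$ with the following property. For all $d\ge2$ and $s\ge c\,d^6$, there is a diagram $\mathrm{tr}^d(\mathcal L)$ of size at most $s$, where $\mathcal L$ is loop-free and has no Büchi vertices, such that:*

1. *Every equivalent loop-free roMDP has size $\Omega(2^ds/d^5)$.*
2. *Every equivalent roMDP of loop depth $d'\le d$ has size $\Omega(2^{d-d'}s/d^6)$.*

By Lem. 1, the second bound applies to all diagrams with loop-free leaves and trace depth at most $d'$. It therefore matches Cor. 1 up to a factor polynomial in $d$.

We explain the intuition first. A strategy visits some set $K$ of the $d$ feedback vertices. Each visited vertex must report, through exits, the values of a polynomial at $2d$ points of its own. Each report must be justified by naming $\lfloor d/2\rfloor$ visited vertices that determine the polynomial. If $|K|=\lfloor d/2\rfloor$, all reports describe the same polynomial. Any deviation requires another feedback vertex, and with it $2d$ more exits.

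**Construction.** Let $k:=\lfloor d/2\rfloor$, and let $q$ be a prime with $2d^2\le q\le4d^2$. Choose pairwise disjoint sets $A_1,\dots,A_d\subseteq\mathbb F_q$ with $2d$ elements each. For $K\subseteq[d]$, define
$$p_K(\alpha):=\sum_{l\in K}\alpha^{l-1},$$
where $\alpha^0=1$. For a parameter $n\ge1$, the roMDP $\mathcal H$ has the vertices below. The indices range over $j\in[d]$, $h\in[n]$, $\alpha\in\bigcup_jA_j$ and $\beta\in\mathbb F_q$.

| Vertex | Kind | Successors |
|---|---|---|
| entrance $i$ | player | $x_1,\dots,x_d$ |
| $x_j$ | player | $u_{j,h}$ for all $h$ |
| $u_{j,h}$ | probabilistic | $v_{h,\alpha}$ for all $\alpha\in A_j$ |
| $v_{h,\alpha}$ | player | $w_{h,\alpha,\beta}$ for all $\beta$ |
| $w_{h,\alpha,\beta}$ | probabilistic | the exit $o_{h,\alpha,\beta}$ and $\mathrm{scan}(\alpha,1,k,\beta)$ |

For $l\in[d+1]$ and $m\in[k]$, the player vertex $\mathrm{scan}(\alpha,l,m,\beta)$ has the task of naming $m$ indices from $\{l,\dots,d\}$. It is a dead end if $l=d+1$. Otherwise it has the following moves.

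- *Skip:* move to $\mathrm{scan}(\alpha,l+1,m,\beta)$.
- *Take, if $m\ge2$:* move to a probabilistic vertex with successors $x_l$ and $\mathrm{scan}(\alpha,l+1,m-1,\beta-\alpha^{l-1})$.
- *Take, if $m=1$ and $\beta=\alpha^{l-1}$:* move to $x_l$.

There are no Büchi vertices, and the size is $O(nd^4+d^6)$. Every cycle passes through some $x_j$. Splitting each $x_j$ into an exit and an entrance gives a loop-free $\mathcal L$. Then $\mathrm{tr}^d(\mathcal L)$ is $\mathcal H$ with each $x_j$ stretched into a path, so the two have the same solution.

For $h\in[n]$ and a $k$-element set $K\subseteq[d]$, let
$$T_{h,K}:=\{o_{h,\alpha,p_K(\alpha)}\mid j\in K,\ \alpha\in A_j\}.$$

**Lemma 8 (codewords are isolated).** *Each $T_{h,K}$ is a $d$-isolated member of $\mathrm S_{\mathcal H}(i)$.*

*Proof.* Consider the following strategy. It starts with some $x_j$, $j\in K$. It always chooses the index $h$ and the value $\beta=p_K(\alpha)$, and each scan takes exactly the elements of $K$. This strategy meets no dead end and visits exactly the $x_j$ with $j\in K$. Every visited vertex can reach an exit. Its effect is $T_{h,K}$, which has $2dk\ge d$ elements.

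Now let $R$ be any support from $i$, with label $U$, and put $J:=\{j\mid x_j\in R\}$. Every player vertex of $R\setminus O$ has a successor in $R$. Downward induction on $l$ therefore shows the following.

> $(*)$ If $\mathrm{scan}(\alpha,l,m,\beta)\in R$, then some $m$-element set $K'\subseteq J\cap\{l,\dots,d\}$ has $p_{K'}(\alpha)=\beta$.

Assume $|U\setminus T_{h,K}|<2d$. If $u_{j,h'}\in R$, then for each of the $2d$ points $\alpha\in A_j$, the set $U$ contains an exit $o_{h',\alpha,\beta}$. These exits all lie outside $T_{h,K}$ unless $h'=h$ and $j\in K$. Hence $J\subseteq K$, and $R$ uses only the index $h$.

Take any exit $o_{h,\alpha,\beta}\in U$; one exists because $U$ is nonempty. Its only predecessor is $w_{h,\alpha,\beta}$, so $\mathrm{scan}(\alpha,1,k,\beta)\in R$. By $(*)$, we get $J=K$ and $\beta=p_K(\alpha)$. Moreover, $w_{h,\alpha,\beta}$ can be reached only through the $x_j$ with $\alpha\in A_j$, so this $j$ lies in $K$. This proves $U\subseteq T_{h,K}$.

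Since $J=K$, every $\alpha\in A_j$ with $j\in K$ contributes an exit to $U$. Thus $U=T_{h,K}$. ∎

*Proof of Thm. 3.* For $K\ne K'$, the polynomials $p_K$ and $p_{K'}$ are distinct and have degree below $d$. They agree at fewer than $d$ points. Sets $T_{h,K}$ with different $h$ are disjoint. So any $d$ exits lie together in at most one of the sets $T_{h,K}$.

By Lem. 2, an equivalent loop-free roMDP has the same solution as $\mathcal H$. By Lems. 7 and 8, its number of edges is at least
$$n\binom dk\ \ge\ \frac{n\,2^d}{d+1}.$$
For a sufficiently large constant $c$ and $s\ge c\,d^6$, we can choose $n=\Theta(s/d^4)$ such that $\mathrm{tr}^d(\mathcal L)$ has size at most $s$. This proves the first claim.

An equivalent roMDP of size $s'$ and loop depth $d'$ yields, by Thm. 1, a loop-free one of size $O((d'+1)2^{d'}s')$. The second claim follows from the first. ∎

### 4.3 Lower Bound in the Size

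In terms of $s$ alone, Thm. 3 gives only $2^{\Omega(s^{1/6})}$, whereas Thm. 1 gives $2^{O(s)}$. We close this gap with a code whose consistency checks have constant size.

**Theorem 4 (size).** *For all sufficiently large $s$, there is an roMDP of size at most $s$, with one entrance and no Büchi vertices, such that every equivalent loop-free roMDP has size $2^{\Omega(s)}$.*

We use a binary linear code with two properties. Small sets of errors are exposed by a single check, and every set of positions carries a constant fraction of a bit per position.

**Lemma 9 (code).** *Let $\delta:=10^{-4}$ and let $n$ be a positive multiple of $4$. There are a set $N$ with $n/4\le|N|\le n$ and at most $n/2$ nonempty subsets of $N$, called checks, each of size at most $24$, with the following properties. Let $Z\subseteq\mathbb F_2^N$ be the space of words that have even parity on every check.*

1. *Every nonempty $D\subseteq N$ with $|D|\le\delta n$ meets some check in exactly one element.*
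2. *For every $D\subseteq N$, the projection of $Z$ to $D$ has dimension at least $|D|/4$.*

*Proof of Thm. 4.* We use the following vertices. Here $j\in N$, $a\in\mathbb F_2$, $C$ is a check, and $y\in\mathbb F_2^C$ has even parity.

| Vertex | Kind | Successors |
|---|---|---|
| entrance $i$ | player | $u$ |
| $u$ | probabilistic | $v_j$ for all $j$ |
| $v_j$ | player | $x_{j,0}$ and $x_{j,1}$ |
| $x_{j,a}$ | probabilistic | the exit $o_{j,a}$, and $(C,j,a)$ for all $C\ni j$ |
| $(C,j,a)$ with $j\in C$ | player | $(C,y)$ for all $y$ with $y_j=a$ |
| $(C,y)$ | probabilistic | $x_{l,y_l}$ for all $l\in C$ |

The size is $O(n)$. For $z\in Z$, the strategy that always answers according to $z$ is no-lose. Its effect is $T_z:=\{o_{j,z_j}\mid j\in N\}$.

Let $r:=\lfloor\delta n/2\rfloor$, with $n$ so large that $r\ge2$. We show that $T_z$ is $r$-isolated. Clearly $|T_z|\ge r$. Let $R$ be a support from $i$ whose label $U$ has $|U\setminus T_z|<2r$. The set $D:=\{j\mid o_{j,1-z_j}\in U\}$ then has at most $\delta n$ elements.

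Suppose $D\ne\emptyset$, and take a check $C$ with $C\cap D=\{j\}$. The support contains $x_{j,1-z_j}$, hence $(C,j,1-z_j)$, and hence some $(C,y)$ with $y_j\ne z_j$. For every other $l\in C$ we have $o_{l,y_l}\in U$ and $l\notin D$, so $y_l=z_l$. Then $y$ and $z|_C$ both have even parity and differ in exactly one position, which is impossible.

Therefore $U\subseteq T_z$. Since $R$ contains every $v_j$, we get $U=T_z$.

Any $r$ exits of some $T_z$ fix the values at $r$ positions. By the second property in Lem. 9, they lie together in at most $2^{-r/4}|Z|$ of the sets $T_z$. By Lems. 2 and 7, every equivalent loop-free roMDP has at least $2^{r/4}=2^{\Omega(n)}$ edges. Choosing $n=\Theta(s)$ proves the theorem. ∎

## 5 Related Work

Our question lies between compositional verification, model reduction and circuit complexity. We are not aware of earlier lower bounds on the size of loop-free components under qualitative equivalence.

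*String Diagrams of MDPs and Games.* String diagrams of MDPs were introduced in [2]. The closest work is [1], from which we take solutions, their closure under union, and the trace rule. Its shortcut graph lists all effects and is exponential in the number of exits. That leaves open how small an arbitrary loop-free representation can be. Piedeleu [3] axiomatizes the equivalence of open parity games, which concerns provability rather than size.

*Removing Cycles from Probabilistic Models.* State elimination and SCC reduction are established techniques for Markov chains [4,7]. They have also been applied to MDPs [5,6], where the strategies inside an SCC give rise to new actions. These works preserve numerical values and analyze particular constructions. Our lower bounds hold for every loop-free replacement, with arbitrary auxiliary states, and require only that almost-sure verdicts agree.

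*Circuits over Semirings.* Over absorptive semirings, where $\mathbf 1+F=\mathbf 1$, least fixpoints have circuits of polynomial size [9]. Under continuity assumptions, greatest fixpoints also need only polynomially many operations, including an infinitary power [10]. Families form a semiring that is not absorptive, and our bounds show that its feedback operation behaves differently. Our upper bounds draw on the elimination of one variable at a time due to Bekić [11], and on the use of derivatives by Hopkins and Kozen [12]. Lem. 6(b) is the familiar removal of empty productions from a grammar.

*Lower-Bound Techniques.* Cutting a computation at a piece of intermediate size and exchanging pieces is classical for monotone arithmetic circuits, see Jerrum and Snir [13]. Those arguments use that the factors of a product split its monomial. In an MDP, different branches may reach the same exits, and isolation is our substitute. The sets $T_{h,K}$ are a variant of the polynomial designs of Nisan and Wigderson [14]. The first property in Lem. 9 is the unique-neighbor property of expander codes [15].

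## 6 Conclusion

We have determined the cost of removing feedback from components under almost-sure Büchi objectives. For $d\ge2$ and sizes of at least a constant times $d^6$, each level of nesting costs a factor of two in the worst case, up to an overall factor polynomial in $d$. In terms of size alone, the worst case is $2^{\Theta(s)}$. With shared subdiagrams, cubic size suffices. It remains open to determine the exact polynomial factor in $d$, and whether the cubic bound can be lowered.

## A Omitted Contents in Sect. 2

**Proof of Lem. 1.** We use induction on the diagram. Sinks remain sinks under all three operations. In a sequential composition or a sum, every SCC with more than one vertex is an SCC of an operand. So the loop depth is at most the maximum for the operands.

For a trace, let $C$ be the SCC of the new vertex $*$. All other SCCs, and all SCCs of $C\setminus\{*\}$, are SCCs of the operand. So the loop depth grows by at most one. ∎

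**Proof of Lem. 2.** For $E_0\subseteq E\subseteq O$, consider the context $\mathrm{tr}(\mathcal J\,;[\,\cdot\,]\,;\mathcal W)$. The leaf $\mathcal J$ joins two entrances to one exit. The leaf $\mathcal W$ has one entrance for each $o\in O$, and one exit. Its entrances outside $E$ are dead ends. Each $o\in E$ leads to the exit through its own probabilistic vertex, which is a Büchi vertex iff $o\in E_0$.

By Prop. 1, the entrance of the context is winning iff the component in the hole has an effect $T$ with
$$T\cap O\subseteq E\qquad\text{and}\qquad T\cap(E_0\cup\{\mathsf b\})\ne\emptyset.$$

Let $\mathcal A'$ be equivalent to $\mathcal A$. The test with $E=O$ and $E_0=\emptyset$ shows that no effect of $\mathcal A'$ contains $\mathsf b$. The tests with $E_0=\{o\}$ then show that $\mathcal A$ and $\mathcal A'$ agree on whether some effect $T$ satisfies $o\in T\subseteq E$. By closure under union, a nonempty $E$ is an effect iff such a $T$ exists for every $o\in E$. Hence the solutions coincide. ∎

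## B Omitted Contents in Sect. 3

We repeatedly use the following observation. If a family is the set union of some families, then it is also their sum, because it is closed under union.

**Proof of Lem. 3.** If $v\in O\cup X$, the only $X$-support from $v$ is $\{v\}$.

Otherwise, let $R$ be an $X$-support from $v$. The set $\mathrm{Post}(v)\cap R$ is nonempty, and it is all of $\mathrm{Post}(v)$ if $v$ is probabilistic. For $w$ in this set, the vertices reachable from $w$ inside $R$ in $\mathcal A_X$ form an $X$-support $R_w$ from $w$. We have $R=\{v\}\cup\bigcup_wR_w$. So the label of $R$ is the union of the labels of the $R_w$, together with $\mathsf b$ if $v\in B$. It therefore lies in $\mathrm{Step}(v,X)$.

Conversely, choose $X$-supports from a nonempty set of successors of $v$, and from all successors if $v$ is probabilistic. Their union together with $v$ is an $X$-support from $v$ with the required label. ∎

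**Proof of Lem. 4.** A set that avoids $x$ is an $X$-support iff it is an $X'$-support, and its two labels agree. This accounts for the first part of the union. For the second part we prove both inclusions.

($\subseteq$) Let $R\ni x$ be an $X$-support from $v$. For $w\in R$, let $R_w$ be the set reachable from $w$ inside $R$ in $\mathcal A_{X'}$. It is an $X'$-support from $w$, since a path to $O\cup B\cup X$ can be stopped at its first visit to $x$. Similarly, $x\in R_v$. Splitting a path from $v$ at its last edge out of $x$, if there is one, gives
$$R=R_v\cup\bigcup_{w\in\mathrm{Post}(x)\cap R}R_w.$$

Let $T$ be the label of $R_v$. Let $U$ be the union of the labels of the sets $R_w$ with $w\in\mathrm{Post}(x)\cap R$, together with $\mathsf b$ if $x\in B$. The set $\mathrm{Post}(x)\cap R$ is nonempty, and it is all of $\mathrm{Post}(x)$ if $x$ is probabilistic. Thus $x\in T\in F$ and $U\in G$, and the label of $R$ is $(T\cup U)\setminus\{x\}$.

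It remains to check that $U\ne\{x\}$. If $x\in B$, then $\mathsf b\in U$. Otherwise, a shortest path in $R$ from $x$ to $O\cup B\cup X$ does not revisit $x$. Its endpoint lies in some $R_w$ and contributes a letter other than $x$ to $U$.

($\supseteq$) Take an $X'$-support from $v$ with label $T\ni x$, and $X'$-supports from successors of $x$ that witness $U\in G$. Their union $R$ satisfies conditions 1 and 2 of Def. 5 for $X$. Every vertex of $R$ can reach $O\cup B\cup X$ or $x$.

Since $U$ is nonempty and differs from $\{x\}$, either $x\in B$ or one of the supports from successors of $x$ meets $O\cup B\cup X$. So condition 3 holds as well. The label of $R$ is $(T\cup U)\setminus\{x\}$. ∎

**Proof of Lem. 5.** The operator $\pi_Y$ commutes with set union and with $\cdot$, because $T\cup U\subseteq\Lambda\cup Y$ iff both $T$ and $U$ are contained in $\Lambda\cup Y$. This gives (1).

Next, let $H$ be a family with $H\cdot F\subseteq H$ and $H\cdot G\subseteq H$, in which every member is a union of members of $F\cup G$. We claim that
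$$\partial_MH=H\cdot(\partial_MF+\partial_MG).\tag{5}$$
Every set on the right lies in $H$ and meets $M$. Conversely, a set $T\in H$ that meets $M$ contains a member $T_0$ of $F\cup G$ that meets $M$, and $T=T\cup T_0$. This proves (5). The hypotheses hold for $H=F+G$ and for $H=F\cdot G$. Applying $\pi_Y$ and (1) gives (2).

For (3) and (4), let $G':=G\setminus\{\{x\}\}$. The members of $G$ are nonempty subsets of $\Lambda\cup X\cup\{x\}$, so
$$G'=\partial_\Lambda G+\sum_{z\in X}\partial_zG.$$
Put $H:=\partial_xF\cdot G'$. Then $\pi_{Y'}H=Q$ by (1), and $H$ satisfies the hypotheses of (5).

By Lem. 4, $\mathrm{Eff}(v,X)$ consists of the members of $F$ that avoid $x$ and the sets $T\setminus\{x\}$ with $T\in H$. Since $x\notin Y$ and $x\notin M$, we obtain
$$\pi_Y\mathrm{Eff}(v,X)=\pi_YF\cup\pi_{Y'}H,\qquad \pi_Y\partial_M\mathrm{Eff}(v,X)=\pi_Y\partial_MF\cup\pi_{Y'}\partial_MH.$$
The left-hand sides are families, so both unions are sums. Now (5) and (1) give (3) and (4). ∎

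**Proof of Lem. 6.** (a) Turn each sum gate into a player vertex and each product gate into a probabilistic vertex, with edges to its arguments. If the two arguments coincide, one edge suffices, since $F+F=F\cdot F=F$. Turn inputs into exits, $\mathbf 0$ into a dead end, and $\underline{\mathsf b}$ into a winning sink. Add an entrance for each output. The result is loop-free. By Lem. 3 and induction, each vertex has the value of its gate as its family.

(b) Write $F^+:=F\setminus\{\emptyset\}$, which is again a family. Then $\mathbf 1^+=\mathbf 0$, and
$$(F+G)^+=F^++G^+,\qquad (F\cdot G)^+=F^+\cdot G^++F^\circ+G^\circ.$$
Here $F^\circ$ is $F^+$ if $\emptyset\in G$, and $\mathbf 0$ otherwise. The family $G^\circ$ is defined symmetrically. Whether the value of a gate contains $\emptyset$ is fixed for the given circuit. So we can compute $F^+$ for every gate value $F$ with at most three gates each, and without $\mathbf 1$. At the outputs, $F^+=F$. ∎

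**Proof of Cor. 1.** Consider the maximal subterms of trace depth at most $d-d'$. They are disjoint and contain all leaves. Their sizes sum to at most $2s$, since every edge of $[\![\mathbb D]\!]$ stems from at most one of them and every vertex from at most two.

By Lem. 1 and Thm. 1, each can be replaced by a loop-free leaf with the same solution. Its size grows by a factor $O((d-d'+1)2^{d-d'})$. The solution of the whole diagram is unchanged by Prop. 1. By induction on the remaining term, a subterm of trace depth $t\ge d-d'$ now has trace depth at most $t-(d-d')$. So the new diagram has trace depth at most $d'$. ∎

## C Omitted Contents in Sect. 4

**Proof of Lem. 9.** We first obtain property 1 by the standard random construction. We then shorten the code to obtain property 2.

*Checks.* Each $j\in[n]$ throws six balls independently and uniformly into $n/4$ bins. The check of a bin is the set of all $j$ with a ball in it.

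Suppose that a set $D$ of size $a$ meets no check in exactly one element. Then its $6a$ balls occupy at most $3a$ bins. So at least $3a$ of them land in a bin that holds an earlier ball of $D$. For each ball, this has conditional probability at most $24a/n$. The probability that some nonempty $D$ with $|D|\le\delta n$ fails in this way is therefore at most
$$\sum_{1\le a\le\delta n}\Big(\frac{en}{a}\Big)^a\,2^{6a}\Big(\frac{24a}{n}\Big)^{3a}\ \le\ \sum_{a\ge1}\big(64e\cdot24^3\,\delta^2\big)^a\ <\ 1.$$

Fix an outcome without such a set. Split every check into as few parts of size at most $24$ as possible. This preserves property 1 and leaves at most $n/4+6n/24=n/2$ checks. The space $Z_0\subseteq\mathbb F_2^n$ of words with even parity on all checks has dimension at least $n/2$.

*Shortening.* For $J\subseteq[n]$, let $\rho(J)$ be the dimension of the projection of $Z_0$ to $J$. Choose $J$ that maximizes $|J|-4\rho(J)$. Comparison with $\emptyset$ gives $\rho(J)\le n/4$.

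Put $N:=[n]\setminus J$, intersect all checks with $N$, and discard the empty ones. Property 1 still holds for subsets of $N$. The resulting code $Z$ is, up to deleting the positions in $J$, the space of words of $Z_0$ that vanish on $J$. Its dimension is $\dim Z_0-\rho(J)\ge n/4$, so $|N|\ge n/4$.

For $D\subseteq N$, the projection of $Z$ to $D$ has dimension $\rho(J\cup D)-\rho(J)$. By the maximality of $J$, this is at least $|D|/4$. ∎
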